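# Flux-Based Analysis of the Bethe Permanent of Totally Positive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrices arising in pattern maximum likelihood (PML) estimation have entries $q_i^{\mu_j}$. For matrices with a fixed number of constant blocks, Wu and Vontobel determined the asymptotic ratio of the permanent to the degree-2 Bethe permanent, and used it as a stand-in for the error of the Bethe permanent. We ask whether the form $q_i^{\mu_j}$ alone justifies this substitution. It does, up to an absolute constant in the exponent: for every matrix that is totally positive of order two, the logarithms of the two errors are within a constant factor of each other. We also determine their size. If every block has at least two rows, both logarithms are of order $\sum_t 1/(1+f_t)$, where $f_t$ is the mass that the Sinkhorn scaling carries from the first $t$ rows to the last $n-t$ columns. The constants do not depend on the entries or on the number and sizes of the blocks.

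## I. Introduction

Let $A=(a_{ij})$ be a positive $n\times n$ matrix. Its permanent is
$$\operatorname{perm}(A)=\sum_{\sigma\in S_n}\prod_i a_{i,\sigma(i)}.$$
The Bethe permanent $\operatorname{perm}_{\rm B}(A)$ is an efficiently computable lower bound on it [1], [2]. The degree-2 Bethe permanent $\operatorname{perm}_{\rm B,2}(A)$ is the square root of the average permanent of the double covers of $A$. We study the errors
$$R=\log\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)},\qquad R_2=\log\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B,2}(A)}.$$

Wu and Vontobel [3], building on Ng and Vontobel [4], considered matrices made of $m\times m$ constant positive blocks. With the block values and proportions fixed and $n\to\infty$, they proved
$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B,2}(A)}\sim\sqrt[4]{\frac{\pi n}{e}}\;\prod_{i=2}^m\sqrt[4]{\frac{e^{-\rho_i}}{1-\rho_i}},\tag{1}$$
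where the $\rho_i<1$ are certain spectral ratios. They also announced a corresponding formula for $\operatorname{perm}_{\rm B}$. Their motivation is the PML problem [5], in which $a_{ij}=q_i^{\mu_j}$ for probabilities $q_i$ and frequencies $\mu_j$. Their reason for studying $R_2$ is the heuristic $R\approx 2R_2$.

The proof of (1) makes no use of the form $q_i^{\mu_j}$. Moreover, in the PML problem the number of blocks grows with the sample, and the $\rho_i$ can approach $1$. This suggests a question.

> *Does the form $q_i^{\mu_j}$ by itself force $R_2$ to predict $R$? If so, what replaces (1)?*

The available bounds do not answer it. In general, $R\le\frac n2\log2$ [6] and $R_2\le\frac n4\log 2$ [7]. There are stronger upper bounds on $R$ for matrices of small non-negative rank [8], for supports of large girth [9], and for matrices whose Sinkhorn scaling has small entries [10]. Each is tight on block-diagonal examples, but none gives a matching lower bound for a prescribed matrix. Determinantal asymptotics such as [11] and [12] require a spectral gap. We know of no earlier bound on $R$ in terms of $R_2$ that is uniform over PML matrices.

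The main result of the present paper is that there is an absolute constant $C$ such that every PML matrix satisfies
$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B,2}(A)}\le\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)}\le\left(\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B,2}(A)}\right)^{C}.\tag{2}$$
Moreover, sort the rows and columns, and let $P$ be the doubly stochastic scaling of $A$. If every block has at least two rows, then
$$R\asymp R_2\asymp\sum_{t=0}^n\frac1{1+f_t},\qquad f_t=\sum_{i\le t<j}P_{ij}.\tag{3}$$
The only property of $q_i^{\mu_j}$ that we use is total positivity of order two.

The proofs draw on three existing techniques. The first is the entropy method for permanents [6], [13], in the form of repeated conditioning used by Dong and Jain [9]. The second is the diagonal exposure of Gladkich and Peled [14], who used it to study the cycles of Mallows permutations. The third is the switching method [15].

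The paper is organized as follows.

- Section II recalls the double-cover formula.
- Section III states four propositions and derives the theorems from them.
- Section IV evaluates (3) on two families of matrices.
- Section V discusses what remains open.
- The appendices prove the propositions.

**Notation.** We write $x\lesssim y$ or $x=O(y)$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Intervals consist of integers, and $X(I\times J)=\sum_{i\in I,j\in J}X_{ij}$. Entropy and relative entropy are denoted by $H$ and $D$. For matrices, they are summed over the rows.

## II. Background: Bethe Permanents, Double Covers, and Cycles

### A. Bethe and Sinkhorn permanents

With $Q$ ranging over the doubly stochastic matrices,
$$\log\operatorname{perm}_{\rm B}(A)=\max_Q\sum_{i,j}\Big(Q_{ij}\log\frac{a_{ij}}{Q_{ij}}+(1-Q_{ij})\log(1-Q_{ij})\Big),$$
$$\log\operatorname{perm}_{\rm scS}(A)=\max_Q\sum_{i,j}Q_{ij}\log\frac{a_{ij}}{Q_{ij}}-n.$$
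The second quantity is the scaled Sinkhorn permanent [8]. Its maximizer is the unique doubly stochastic matrix $P$ obtained from $A$ by scaling rows and columns. Put $R_{\rm S}=\log(\operatorname{perm}(A)/\operatorname{perm}_{\rm scS}(A))$. All three errors are invariant under scaling, and
$$0\le R_2\le R\le R_{\rm S}.\tag{4}$$
The first inequality follows from (5) below, and the last from $(1-x)\log(1-x)\ge-x$. For the middle one, apply Gurvits's inequality $\operatorname{perm}\ge\operatorname{perm}_{\rm B}$ [2] to each double cover. Lifting the maximizer $Q$ shows that the cover has Bethe permanent at least $\operatorname{perm}_{\rm B}(A)^2$.

### B. Configurations and cycles

For $M\in\{1,2\}$, let $\mathcal K_M$ be the set of non-negative integer $n\times n$ matrices whose row and column sums all equal $M$. Define
$$A^K=\prod_{i,j}a_{ij}^{K_{ij}},\qquad Z_M=\sum_{K\in\mathcal K_M}A^K,\qquad\nu_M(K)=A^K/Z_M.$$
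Thus $Z_1=\operatorname{perm}(A)$. We view $K$ as a bipartite multigraph in which row $v$ and column $v$ both have *position* $v$.

The components of $K\in\mathcal K_2$ are double edges and cycles of length at least four. Let $c(K)$ be the number of these cycles. Exactly $2^{c(K)}$ ordered pairs of permutation matrices sum to $K$. Hence the formula of Ng and Vontobel [4, Prop. 2] can be written as
$$\operatorname{perm}_{\rm B,2}(A)^2=Z_2,\qquad e^{2R_2}=\mathbb E_{\nu_2}2^{c(K)}.\tag{5}$$
Jensen's inequality then gives
$$\mathbb E_{\nu_2}c(K)\lesssim R_2.\tag{6}$$

## III. Totally Positive Model

**Assumption 1.** We have $n\ge2$, the matrix $A$ is positive, and
$$a_{ij'}\,a_{i'j}\le a_{ij}\,a_{i'j'}\qquad\text{whenever } i\le i',\ j\le j'.$$

This assumption is in force from now on. Every PML matrix satisfies it once the $q_i>0$ and the $\mu_j$ are sorted increasingly, because $(q_{i'}/q_i)^{\mu_{j'}-\mu_j}\ge1$. It is preserved by scaling, by taking submatrices, and by repeating a row or column in place.

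We say that the edges $(i,j')$ and $(i',j)$ above *cross*. Replacing them by $(i,j)$ and $(i',j')$ is called *uncrossing*. It never decreases $A^K$.

**Definition 1.** Let $X$ be a non-negative matrix with all row and column sums equal to $M$. Its *flux* at the *cut* $t\in\{0,\dots,n\}$ is
$$\varphi_t(X)=\sum_{i\le t<j}X_{ij}=\sum_{j\le t<i}X_{ij}.$$
Write $f_t=\varphi_t(P)$, $g_t=1+f_t$ and $F_t=\varphi_t(K)$. Define
$$\Lambda(K)=\sum_{t:\,F_t>0}\frac1{F_t},\qquad\Lambda_0(K)=\sum_{t=0}^n\frac1{1+F_t},$$
$$\Phi=\sum_{t=0}^n\frac1{g_t},\qquad\Phi_\varepsilon=\sum_{t=1}^{n-1}\frac{\varepsilon_t}{g_t},\qquad\varepsilon_t=\frac{a_{t,t+1}\,a_{t+1,t}}{a_{tt}\,a_{t+1,t+1}}\le1.$$

The flux vanishes at $0$ and $n$, and it changes by at most $M$ between adjacent cuts.

The first proposition bounds the error in terms of the flux of a random configuration. It allows an arbitrary law, because we will apply it after conditioning.

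**Proposition 1.** *Let $M\in\{1,2\}$, and let $\nu'$ be any law on $\mathcal K_M$, with mean $MQ$. Then*
$$\log\frac{Z_M}{\operatorname{perm}_{\rm scS}(A)^M}+M\,D(Q\|P)\lesssim\mathbb E_{\nu'}\Lambda_0+D(\nu'\|\nu_M).$$

*Proof.* See Appendix A. ∎

Both terms on the left are non-negative, the first by (4). The next proposition compares the random flux with the flux of $P$.

**Proposition 2.** *For $M\in\{1,2\}$,*
$$\mathbb E_{\nu_M}\Lambda_0\lesssim\Phi\qquad\text{and}\qquad\mathbb E_{\nu_M}\sum_t\frac{F_t}{g_t^2}\lesssim\Phi.$$

*Proof.* See Appendix B. ∎

The central step is that flux forces cycles.

**Proposition 3.** *It holds that $\mathbb E_{\nu_2}\Lambda\lesssim\mathbb E_{\nu_2}c$.*

*Proof.* See Appendix C. ∎

Finally, cuts with zero flux contribute nothing to the error of the Bethe permanent.

**Proposition 4.** *It holds that $\log Z_2-2\log\operatorname{perm}_{\rm B}(A)\lesssim\mathbb E_{\nu_2}\Lambda$.*

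*Proof.* See Appendix D. ∎

These propositions give the two main results.

**Theorem 1.** *There is an absolute constant $C$ such that every matrix satisfying Assumption 1 obeys (2), that is, $R_2\le R\le CR_2$.*

*Proof.* By (5), Propositions 4 and 3, and (6),
$$2(R-R_2)=\log Z_2-2\log\operatorname{perm}_{\rm B}(A)\lesssim\mathbb E_{\nu_2}\Lambda\lesssim\mathbb E_{\nu_2}c\lesssim R_2.$$
The lower bound is part of (4). ∎

**Theorem 2.** *Under Assumption 1,*
$$\Phi_\varepsilon^2/\Phi\lesssim R_2\le R\le R_{\rm S}\lesssim\Phi.$$

*Proof.* The upper bound follows from Propositions 1 and 2 with $M=1$ and $\nu'=\nu_1$.

For the lower bound, let $K\sim\nu_2$. If $F_{t-1}=F_t=F_{t+1}=0$, then $K$ has double edges at $(t,t)$ and $(t+1,t+1)$. Replacing them by a 4-cycle is injective and multiplies the weight by $\varepsilon_t$. So one of these three fluxes is positive with probability at least $\varepsilon_t/2$. Adjacent values of $g$ differ by a factor of at most $2$, and therefore
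$$\Phi_\varepsilon\lesssim\sum_t\frac{\nu_2(F_t>0)}{g_t}\le\big(\mathbb E\,\Lambda\big)^{1/2}\Big(\mathbb E\sum_t\frac{F_t}{g_t^2}\Big)^{1/2}\lesssim(R_2\Phi)^{1/2}.$$
Here we used the Cauchy–Schwarz inequality, Propositions 2 and 3, and (6). ∎

**Corollary 1.** *Suppose, in addition, that every row of $A$ equals an adjacent row, or that every column equals an adjacent column. Then $R_2\asymp R\asymp R_{\rm S}\asymp\Phi$.*

*Proof.* Every cut is within distance one of a cut with $\varepsilon_t=1$. Hence $\Phi\le5\Phi_\varepsilon$. ∎

## IV. Analytical Validation

**Example 1.** For the all-one matrix, $f_t=t(n-t)/n$. So $\Phi\asymp\log n$, in agreement with (1). For $n=2$, the permanent, the degree-2 Bethe permanent and the Bethe permanent equal $2$, $\sqrt3$ and $1$. Hence the exponent in (2) must satisfy $C\ge\log2/\log(2/\sqrt3)>4.8$.

**Example 2.** Let $1\le w\le n$, $q_i\propto e^{i/w^2}$ and $\mu_j=\mu_0+j$. We claim that
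$$R\asymp R_2\asymp n/w+\log w.\tag{7}$$
Scaling preserves cross ratios, so
$$f_t^2=\sum_{i,j\le t<i',j'}P_{ij}P_{i'j'}\,e^{-(i'-i)(j'-j)/w^2}.\tag{8}$$
The inequality $e^{-xy}\le e^{-x^2}+e^{-y^2}$ gives $f_t^2\le2\sum_{d\ge1}d\,e^{-d^2/w^2}$. Thus $f_t\le C_0w$ for an absolute constant $C_0$.

Let $I$ and $I'$ be the intervals of $\lceil2C_0w\rceil$ positions on the two sides of the cut $t$, truncated at the ends of $[1,n]$. Then $P(I\times I)\ge|I|/2-f_t$, and likewise for $I'$. Restricting (8) to $i,j\in I$ and $i',j'\in I'$ gives $f_t\gtrsim\min(|I|,|I'|)$. Hence $f_t\asymp\min(t,n-t,w)$. Since $\varepsilon_t=e^{-1/w^2}\ge1/e$, Theorem 2 yields (7).

For this family, the rank bound of [8] gives only $R\lesssim n$, and the bound of [10] loses a factor of order $\log w$.

Now take $w=n^{2/3}$ and $\mu_0=\lceil w^2\rceil$. Then $\mu_j$ is within $O(\sqrt{\mu_j})$ of $w^2e^{j/w^2}$, so the frequencies match the probabilities up to sampling noise. Nevertheless, the permanent exceeds the Bethe permanent by a factor $\exp(\Theta(n^{1/3}))$. The concentration near $\sqrt{2\pi n/e}$ observed in [3] for a few blocks therefore does not extend to all statistically natural PML instances, whereas (2) does.

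## V. Conclusion and Outlook

On every PML matrix, the double cover determines the logarithmic error of the Bethe permanent up to a constant factor. For block-structured PML matrices with at least two rows per block, one Sinkhorn scaling determines both errors to the same precision.

Two limitations remain. First, our constants are very large, and we do not know the best exponent in (2). Second, the two sides of Theorem 2 differ when $\Phi_\varepsilon\ll\Phi$, although Theorem 1 still applies. We expect that $R\asymp\Phi_\varepsilon$ holds under Assumption 1 alone, but we have not proved this.

## Appendix A. Proof of Proposition 1

We use the standard inequality $\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2\le D(p'\|p)$ for probability vectors. It implies
$$p'_y\le2p_y+2D(p'\|p),\qquad p_y\le2p'_y+2D(p'\|p).\tag{9}$$

### A. Lifting to permutations

Replace each row and each column by $M$ adjacent copies, as in [7], and put $N=Mn$. Let $d(K)$ be the number of double edges of $K$. The configuration $K$ is the projection of exactly $M^N2^{-d(K)}$ permutations $\tau$ of $[1,N]$. Choosing one of them uniformly lifts $\nu'$ and $\nu_M$ to laws $\hat\nu'$ and $\hat\nu$, with the same relative entropy.

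We have $\hat\nu(\tau)\propto2^{d(K)}A^K$, and an uncrossing destroys at most two double edges. Therefore:

> (U) An uncrossing multiplies $\hat\nu(\tau)$ by at least $1/4$.

Below, all expectations and entropies refer to $\hat\nu'$. Let $\hat Q$ be the mean of the permutation matrix of $\tau$. Then
$$H(\tau)=H(K)+N\log M-\mathbb E\,d\cdot\log2,\qquad H(\hat Q)=MH(Q)+N\log M.\tag{10}$$

### B. Diagonal exposure

Reveal the partners of row $1$, column $1$, row $2$, column $2$, and so on, skipping vertices that are already matched. This takes exactly $N$ steps. At each step, let $p'$ and $p$ be the conditional laws of the revealed partner under $\hat\nu'$ and $\hat\nu$. Put
$$G=\mathbb E\sum_{\rm steps}\max_yp'_y.$$

Consider a step that reveals the partner of a row $x$; the other case is symmetric. For each column $y$, the event $\tau(x)=y$ is determined both by the revealed value and by the partner of $y$. So the conditional entropy of the partner of $y$ drops, on average, by at least the binary entropy of $p'_y$. Summing over $y$, the entropy of the conditional mean matrix drops on average by at least
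$$H(p')-\sum_y(1-p'_y)\log(1-p'_y)\ge H(p')+1-\max_yp'_y.$$
Summing over the steps gives $H(\hat Q)\ge H(\tau)+N-G$.

At each step, at most one outcome completes a double edge. Hence $\mathbb E\,d\le G$, and (10) yields
$$H(K)\le MH(Q)-Mn+2G.\tag{11}$$

### C. Bounding $G$

At the step for row $x$, this row is the first unmatched row. The first unmatched column $y^*$ is the smallest column $y\ge x$ outside $\tau([1,x-1])$. Call row $x$ *tight* if $\tau(x)=y^*$. Similarly, call column $x$ tight if its partner is the smallest row $y>x$ outside $\tau^{-1}([1,x-1])$.

If $\tau(x)=y>y^*$, then the edges at $x$ and at $y^*$ cross. For fixed $y$, uncrossing them is injective and preserves the revealed history. Hence $\max_yp_y\le4p_{y^*}$ by (U). Applying (9) twice gives $\max_yp'_y\lesssim p'_{y^*}+D(p'\|p)$. Column steps are the same. By the chain rule for relative entropy,
$$G\lesssim\mathbb E\,\#\{\text{tight vertices}\}+D(\nu'\|\nu_M).$$

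To count tight rows, use a second exposure, which reveals only $\tau(1),\tau(2),\dots$ in order. Before row $x$ is revealed, exactly $\varphi_{x-1}(\tau)$ columns $y<x$ are unused. If row $x$ is tight, its edge crosses the edge at each such $y$. By (U), the conditional $\hat\nu$-probability that row $x$ is tight is at most $4/(1+\varphi_{x-1}(\tau))$.

By (9) and the chain rule, the expected number of tight rows under $\hat\nu'$ is therefore $O(\mathbb E\Lambda_0(\tau)+D(\nu'\|\nu_M))$. The same argument applies to columns. Finally, $\varphi_{Mt}(\tau)=F_t$ implies $\Lambda_0(\tau)\lesssim\Lambda_0(K)$. Thus
$$G\lesssim\mathbb E\Lambda_0(K)+D(\nu'\|\nu_M).\tag{12}$$

By scale invariance we may take $A=P$, so that $\operatorname{perm}_{\rm scS}(A)=e^{-n}$. Insert (11) and (12) into the identity
$$\log Z_M=M\sum_{i,j}Q_{ij}\log P_{ij}+H(K)+D(\nu'\|\nu_M).$$
This proves the proposition. ∎

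## Appendix B. Proof of Proposition 2

### A. Consequences of total positivity

Summing Assumption 1 gives
$$P(I\times J')\,P(I'\times J)\le P(I\times J)\,P(I'\times J')\tag{13}$$
whenever $\max I\le\min I'$ and $\max J\le\min J'$. Write $f_{s,t}=P([1,s]\times(t,n])$.

**Lemma 1.** *The following hold.*

*(a) $P_{ij}\le2/g_i$ for all $i,j$.*

*(b) For $V=(s,t]$, we have $P(V\times V^c)\ge\beta/2$, where $\beta=\min(|V|,\max(f_s,f_t))$.*

*(c) If $r\le t$ and $\sum_{x=r}^tg_x^{-2}\ge9k$ for an integer $k\ge0$, then $f_{r,t}\le2^{-k}f_r$.*

*Proof.* (a) For $j\le i$, (13) gives $P_{ij}\,P([1,i]\times[j,n])\le1$. For $j>i$, it gives $P_{ij}\,P([i,n]\times[1,j])\le1$. In both cases $P_{ij}f_i\le1$. Also $P_{ij}\le1$.

(b) Put $z=P(V\times V^c)=P(V^c\times V)$. By (13),
$$f_{s,t}\,P(V\times V)\le P([1,s]\times V)\,P(V\times(t,n])\le z^2.$$
Both factors on the left are at least $\beta-z$. Hence $z\ge\beta/2$.

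(c) Suppose that $r\le s<u$ and $u-s\ge3\max(g_s,g_u)$. For $V=(s,u]$ we have $P(V\times V)\ge|V|-f_s-f_u>f_u$. By (13),
$$f_{r,u}\,P(V\times V)\le(f_{r,s}-f_{r,u})\,f_u,$$
so $f_{r,u}\le f_{r,s}/2$.

An interval of cuts containing no such pair $s<u$ has at most $4y$ cuts with $g_x\le y$, for every $y\ge1$. On such an interval, $\sum g_x^{-2}\le\int_1^\infty8y^{-2}\,dy=8$. Since each term is at most $1$, the interval $[r,t]$ contains $k$ disjoint intervals whose sums exceed $8$. Each of them halves the non-increasing function $u\mapsto f_{r,u}$. ∎

### B. The random flux is rarely too small

Let $\theta>0$ be a small constant, to be chosen. For $K\sim\nu_M$, put $S=\{t:1+F_t\le\theta^2g_t\}$. Note that $g_t\ge\theta^{-2}$ on $S$.

If $S$ is non-empty, let $s_1=\min S$. Given $s_a\in S$, let $s_{a+1}$ be the first element of $S\cup\{n\}$ with $s_{a+1}\ge s_a+\theta g_{s_a}$. It exists because $f_s\le n-s$. Stop on reaching $n$. Let $T$ be the set of chosen elements of $S$, and put $X=\theta\sum_{s\in T}g_s$. Then $|S|\le2X$, so
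$$\Lambda_0(K)\le\theta^{-2}\Phi+2X.\tag{14}$$
Compare the law of $T$ with the law proportional to $\prod_{s\in T}g_s^{-1}$. Since $\log g_s\le\theta g_s$ on $S$, we get
$$H(T)\le\mathbb E\sum_{s\in T}\log g_s+\sum_t\log(1+1/g_t)\le\mathbb EX+\Phi.\tag{15}$$

Let $MQ$ be the mean of $K$ conditioned on $T$. Consider $V=(s,t]=(s_a,s_{a+1}]$, with $\beta$ as in Lemma 1(b). Using $|V|\ge\theta g_s$ and $g_t\le g_s+|V|$, we have
$$Q(V\times V^c)\le\theta^2(g_s+g_t)\le3\theta\beta.$$
Let $D_V$ be the contribution of the rows in $V$ to $D(Q\|P)$. For small $\theta$, there are two cases.

- If $|V|\ge\sqrt\theta\,g_s$, then $\beta\ge\sqrt\theta\,g_s$. The inequality preceding (9) and Lemma 1(b) give
$$D_V\ge\big(\sqrt{\beta/2}-\sqrt{3\theta\beta}\big)^2\gtrsim\sqrt\theta\,g_s.$$
- If $|V|<\sqrt\theta\,g_s$, then Lemma 1(a) gives $P(V\times V)\le4\sqrt\theta\,|V|$, whereas $Q(V\times V)\ge|V|/2$. The log-sum inequality gives $D_V\gtrsim|V|\log(1/\theta)$.

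In both cases $D_V\gtrsim\theta g_s\log(1/\theta)$. Hence $D(Q\|P)\gtrsim X\log(1/\theta)$.

Apply Proposition 1 to the conditional law given $T$, and average over $T$. The average of $D(\nu'\|\nu_M)$ is $H(T)$. By (14) and (15),
$$\log(1/\theta)\,\mathbb EX\lesssim\theta^{-2}\Phi+\mathbb EX,$$
with an implied constant independent of $\theta$. Fixing $\theta$ small enough gives $\mathbb EX\lesssim\Phi$. By (14), $\mathbb E\Lambda_0\lesssim\Phi$.

### C. The random flux is rarely too large

Now let $MQ$ be the mean of $\nu_M$. Proposition 1 and the bound just proved give $D(Q\|P)\lesssim\Phi$.

Put $\delta_{ij}=\frac1{20}\sum_{x=i}^{j-1}g_x^{-2}$, which is zero for $j\le i$. Since $e^{9/20}<2$, Lemma 1(c) implies $\sum_{i\le r<j}P_{ij}e^{\delta_{rj}}\lesssim f_r$. Telescoping gives $e^{\delta_{ij}}-1\le\sum_{r=i}^{j-1}g_r^{-2}e^{\delta_{rj}}$. Therefore
$$\sum_{i,j}P_{ij}(e^{\delta_{ij}}-1)\lesssim\sum_rf_r/g_r^2\le\Phi.$$
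Finally, sum the inequality $Q_{ij}\delta_{ij}\le Q_{ij}\log(Q_{ij}/P_{ij})-Q_{ij}+P_{ij}e^{\delta_{ij}}$ over $i,j$. This gives
$$\frac1{20}\sum_t\frac{\varphi_t(Q)}{g_t^2}\le D(Q\|P)+\sum_{i,j}P_{ij}(e^{\delta_{ij}}-1)\lesssim\Phi.\qquad∎$$

## Appendix C. Proof of Proposition 3

Throughout, $K\sim\nu_2$, and parallel edges are treated as distinct. An edge $(i,j)$ has length $|i-j|$ and *spans* the cuts $t$ with $\min(i,j)\le t<\max(i,j)$. The cut $t$ is spanned by $F_t$ *up-edges* ($i<j$) and $F_t$ *down-edges* ($i>j$).

We use three large constants. The number $L$ and the power of two $\lambda_0$ are fixed first, in Lemma 5. The power of two $r_0$ is fixed last. Put $h=3\lambda_0r_0$.

### A. Proof sketch and the switching principle

We charge $\Lambda(K)$ to intervals, called cells, that are long compared with the flux at their ends. Inside a cell, many paths of $K$ return near their starting point. A bounded number of uncrossings closes such a path into a cycle. Cuts near which the flux stays bounded are handled separately.

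The counting rests on the following principle. Suppose we assign weights to *moves* $K\to(K',\gamma)$, where $\gamma$ is a cycle of $K'$ and $A^{K'}\ge A^K$. If the total weight arriving at each pair $(K',\gamma)$ is $O(1)$, then the expected total weight leaving $K$ is $O(\mathbb Ec)$. This follows by summing the inequality $\nu_2(K)\le\nu_2(K')$ over the weighted moves.

### B. Cuts with bounded flux

Call a cut $t$ *thin* if $F_t\ge1$ and $F_x\le h$ for all cuts $x$ with $|x-t|\le h$. Let $N_{\rm thin}$ be the number of thin cuts.

**Lemma 2.** *$\mathbb EN_{\rm thin}\le C_h\,\mathbb Ec$, where $C_h$ depends only on $h$.*

*Proof.* Let $t$ be thin, and put $s=\max(t-h,0)$ and $u=\min(t+h,n)$. Keep all edges with both ends in $[1,s]$ or both ends in $(u,n]$. The number $N$ of remaining edges is bounded in terms of $h$.

Number the row ends of these edges by increasing position, and do the same for their column ends. Each list has $a=F_s$ ends in $[1,s]$, two ends at each position of $(s,u]$, and $b=F_u$ ends in $(u,n]$. The edges form a permutation $\tau$ of $[1,N]$ that matches none of the first $a$ ends to each other, and none of the last $b$.

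Let $n_\tau(x,y)=\#\{z\le x:\tau(z)\le y\}$. By summation by parts, $\log A^K$ is a constant plus a linear combination of the values $n_\tau(x,y)$ with $x,y<N$. By Assumption 1, its coefficients are non-negative. Moreover,
$$n_\tau(x,y)\le\min\{x,\ y,\ (x-a)_++(y-a)_+\},$$
and the mirror-image bound holds at the other end.

Let $\tau_0$ exchange the first two groups of $a$ indices, exchange the last two groups of $b$ indices, and fix all other indices. The exchanges preserve the order within each group. Since $a,b\le h$, the permutation $\tau_0$ is well defined and fixes the ends at positions $t$ and $t+1$.

The function $n_{\tau_0}$ attains the displayed bound for $x,y\le2a$. It attains the mirror-image bound in the opposite corner, and it equals $\min(x,y)$ elsewhere. Hence $n_{\tau_0}\ge n_\tau$.

Let $x^*$ be the last index at position $t$. Obtain $\tau_1$ from $\tau_0$ by exchanging $x^*$ and $x^*+1$. This lowers only the value $n_{\tau_0}(x^*,x^*)$, to $x^*-1$. Since $n_\tau(x^*,x^*)=x^*-F_t$, we still have $n_{\tau_1}\ge n_\tau$.

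Replacing $\tau$ by $\tau_1$ therefore gives a configuration $K'$ with $A^{K'}\ge A^K$ and with a 4-cycle $\gamma$ on the positions $t,t+1$. The pair $(K',\gamma)$ determines $t$ and the kept edges, so it arises from at most $N!$ configurations. Give each move weight $1$ and apply the switching principle. ∎

### C. Closing paths into cycles

We need the following terms.

- A vertex at position $v$ is *tame* if both of its edges have length at most $LF_v$.
- A *window* is an interval $J$ such that $F_v\ge r_0$ and $F_v/100\le|J|\le F_v/10$ for all $v\in J$. It is *good* if at most $|J|/10$ of its $2|J|$ vertices are not tame.
- The *items* of $J$ are its vertices and the edges that *jump over* it, meaning that they have one end on each side of $J$.

A window has $O(|J|)$ items. At least $8|J|$ up-edges and at least $8|J|$ down-edges jump over it.

A path $\pi$ in $K$, possibly a single vertex, is *admissible* if there is a good window $J$ with two properties: the ends of $\pi$ are tame rows $i\le i'$ in $J$, and $\pi$ contains at most $|J|/10$ items of $J$. Let $|\pi|$ be the number of vertices of $\pi$, and put
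$$W(K)=\sum_{\pi\text{ admissible}}\frac1{|\pi|\,F_i}.$$

**Lemma 3.** *$\mathbb EW\lesssim\mathbb Ec$.*

*Proof.* Fix an admissible path $\pi$ and a corresponding window $J$. Choose distinct tame columns $j,j'$ and a tame row $i''$ in $J$. We require that none of them is on or adjacent to $\pi$, and that $i''$ is not adjacent to $j$ or $j'$. For large $r_0$, there are $\gtrsim F_i^3$ choices.

The two edges leaving $\pi$ and the six edges at $i'',j,j'$ are distinct. We use them up, two at a time, to insert the four edges
$$(i,j),\quad(i'',j),\quad(i'',j'),\quad(i',j').$$
To insert $(x,y)$, take an edge $(x,b)$ and an edge $(a,y)$ from these eight.

- If $(a-x)(b-y)\ge0$, the two edges cross. Replace them by $(x,y)$ and $(a,b)$.
- If $a<x$ and $b>y$, choose an unused down-edge $(a',b')$ that jumps over $J$ and is not on $\pi$. There are $\gtrsim F_i$ choices. Uncross it with $(x,b)$, and then uncross $(x,b')$ with $(a,y)$. The resulting edges are $(x,y)$, $(a',b)$ and $(a,b')$.
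- If $a>x$ and $b<y$, do the same with an up-edge.

The result is a configuration $K'$ with $A^{K'}\ge A^K$, in which $\pi,j,i'',j'$ form a cycle $\gamma$. Distribute the weight $1/(|\pi|F_i)$ by making all choices uniformly at random. A move that uses $k\le4$ jumping edges receives weight $O(|\pi|^{-1}F_i^{-4-k})$.

Conversely, fix $(K',\gamma)$ and $k$. There are $O(|\pi|)$ ways to identify $i''$ and a direction on $\gamma$. These determine $\pi,i,i',j,j'$. Since at most twelve edges change, the flux at $i$ in $K'$ is comparable to $F_i$.

There are $4+k$ new edges outside $\gamma$. By tameness, each has an end within distance $O(F_i)$ of $i$. So they can be identified in $O(F_i^{4+k})$ ways. The removed edges have the same ends as the new edges, so the move is then determined up to $O(1)$ choices. The total weight arriving at $(K',\gamma)$ is thus $O(1)$. ∎

### D. Cells

Let $r\ge r_0$ be a power of two. A *run of level $r$* is a maximal interval of cuts on which $F_t\ge r$. Both of its ends have flux less than $2r$. The run is *long* if its ends are at distance at least $\lambda_0r$.

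In each long run, mark the first cut. Then repeatedly mark the first cut of the run that has flux less than $2r$ and lies at least $\lambda_0r$ beyond the previous mark. An interval $V=(s,u]$ between consecutive marks is a *cell of level $r$*. Its *scale* is the power of two $\lambda\ge\lambda_0$ with $\lambda r\le|V|<2\lambda r$. Let $N_{\rm cell}$ be the total number of cells.

Cells of the same level are disjoint. If a cell $V'$ of level $r'>r$ meets a cell $V$ of level $r$, then $V'\subset V$, because the flux at the ends of $V$ is less than $r'$. In that case $V'$ has a smaller scale than $V$. Hence *cells of the same scale are disjoint*.

Put $\Lambda_+=\sum_{t:\,F_t\ge r_0/2}1/F_t$. In the next three lemmas, the implied constants do not depend on $r_0$.

**Lemma 4.** *$\Lambda_+\lesssim N_{\rm cell}+N_{\rm thin}$ and $\Lambda\lesssim r_0N_{\rm cell}+N_{\rm thin}$.*

*Proof.* Suppose that $t$ lies in a long run, and let $r$ be the highest level of such a run. Either $F_t<2r$, or the run of level $2r$ containing $t$ is not long. In both cases, $t$ is within $2\lambda_0r$ of a cut of the same level-$r$ run with flux less than $2r$. So $t$ is within $3\lambda_0r$ of an end of a cell of level $r$. Since $1/F_t\le1/r$, these cuts contribute $O(1)$ per cell.

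A cut in no long run has flux at most $h$. If its flux is positive and it is not thin, then it is within $h$ of a long run of level $r_0$. It is therefore within $2h$ of an end of a cell. There are $O(r_0)$ such cuts per cell. Each contributes at most $1$ to $\Lambda$ and at most $2/r_0$ to $\Lambda_+$. ∎

Call a cell of level $r$ *crowded* if it contains at least $r$ entire components of $K$.

**Lemma 5.** *The number of uncrowded cells is $O(W(K))$.*

*Proof.* Let $V$ be an uncrowded cell of level $r$ and scale $\lambda$. At most $8r\le8|V|/\lambda_0$ edges have exactly one end in $V$. For the edges with both ends in $V$,
$$\sum_e\ \sum_{t\text{ spanned by }e}\frac1{F_t}\le2|V|.$$
An edge with an end at $v$ and length greater than $LF_v$ contributes $\gtrsim\log L$ to this sum, because $F_t\le F_v+2|t-v|$. So we can fix $L$ and $\lambda_0$ such that at most $|V|/100$ vertices in $V$ are not tame.

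Partition $V$ into windows from left to right. At a starting position $v$, take the next $\lceil F_v/40\rceil$ positions, and attach the final remainder to the last window. The good windows cover at least $9/10$ of $V$.

The vertices in $V$ induce at most $4r$ paths and fewer than $r$ entire components. They can therefore be partitioned into at most $2|V|/\lambda+5r\le9r$ paths, each with at most $\lambda$ vertices.

Fix a good window $J$. With $O(1)$ further splits, we can arrange that each path contains at most $|J|/10$ items of $J$. By the Cauchy–Schwarz inequality, $\gtrsim|J|^2/r$ ordered pairs of tame rows of $J$ lie on a common path; here the two rows may be equal. Each such pair bounds an admissible path, and $F_i\asymp|J|$. Summing over the good windows gives
$$\sum_{\substack{\pi\subset V\text{ admissible}\\|\pi|\le\lambda}}\frac1{\lambda F_i}\gtrsim\frac{|V|}{\lambda r}\ge1.$$
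Now sum over the uncrowded cells. A given path lies in at most one cell of each scale, and the sum of $1/\lambda$ over the powers of two $\lambda\ge|\pi|$ is at most $2/|\pi|$. ∎

**Lemma 6.** *The expected number of crowded cells is $O\big((\mathbb Ec+\mathbb E\Lambda_+)/r_0\big)$.*

*Proof.* Let $d_+$ be the number of double edges $(i,j)$ with $F_i\ge r_0$. A component lies in at most one cell of each level. So the number of crowded cells is at most $(c+d_+)\sum_r1/r\le2(c+d_+)/r_0$.

Consider a double edge $(i,j)$ with $F_i\ge r_0$. If $j\le i$, it crosses all $F_i$ up-edges spanning the cut $i$. If $j>i$, it crosses all $F_i$ down-edges spanning that cut. Uncross one of its two copies with one of these edges, chosen uniformly. The flux at $i$ stays the same or drops by one.

Given $i$ and the result $K'$, the move is determined up to $O(1)$ choices. Indeed, $j$ is one of the two neighbors of row $i$, and the new edges are the other edges at $i$ and at $j$. Summing $\nu_2(K)\le\nu_2(K')$ over these moves gives $\mathbb Ed_+\lesssim\mathbb E\Lambda_+$. ∎

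### E. Conclusion

Lemmas 3–6 give
$$\mathbb EN_{\rm cell}\lesssim\mathbb Ec+\frac{\mathbb EN_{\rm cell}+\mathbb EN_{\rm thin}}{r_0}.$$
Fix $r_0$ large enough to absorb the term $\mathbb EN_{\rm cell}$ on the right. By Lemma 2, both $\mathbb EN_{\rm thin}$ and $\mathbb EN_{\rm cell}$ are then $O(\mathbb Ec)$. The second bound of Lemma 4 completes the proof. ∎

## Appendix D. Proof of Proposition 4

Scale $A$ so that $a_{ii}=1$, and let $K\sim\nu_2$. The cuts with $F_t=0$ divide $[1,n]$ into intervals, which we call the *pieces* of $K$.

For an interval $I$, let $A_I$ be the corresponding principal submatrix, and let $Z(I)$ be its partition sum $Z_2$. Let $Y(I)$ be the part of $Z(I)$ coming from configurations whose only piece is $I$. Put $U_s=Z((s,n])$ and $U_n=1$.

Let $I=(s,t]$, and condition on $F_s=0$. Then $I$ is a piece with probability $p_I$, and all positions in $I$ are one-point pieces with probability $u_I$, where
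$$p_I=Y(I)\,U_t/U_s,\qquad u_I=U_t/U_s.$$
For every $K$, telescoping gives
$$\log Z_2=\sum_{\text{pieces }I}\log(1/u_I).\tag{16}$$
We bound the expectation of the right-hand side.

Let $\Lambda_I$ be the contribution of a piece $I=(s,t]$ to $\Lambda$. Since $F_{s+x}\le2x$, we have $\Lambda_I\ge\frac12\log|I|$. Put $b_s=\nu_2(F_s=0<F_{s+1})$. Then $\sum_sb_s$ is the expected number of pieces with at least two points, so
$$\sum_sb_s\lesssim\mathbb E\sum_{\text{pieces }I}\log|I|\lesssim\mathbb E\Lambda.\tag{17}$$
Call an interval with $|I|\ge2$ *light* if $u_I\ge1/2$, and *heavy* otherwise.

**One-point and light pieces.** Since $u\log(1/u)\le1-u$, the one-point pieces contribute at most $\sum_sb_s$ to the expectation of (16). Each light piece contributes at most $\log2$. By (17), both totals are $O(\mathbb E\Lambda)$.

**Heavy pieces.** Apply Proposition 1 to $A_I$, with $\nu'$ the law conditioned on $I$ being the only piece. Since $Z(I)\,U_t\le U_s$, the relative entropy term is
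$$\log\big(Z(I)/Y(I)\big)\le\log(1/p_I).$$
Under this law, $\Lambda_0\le2+\Lambda_I\lesssim\Lambda_I$. We also have $Y(I)\le Z(I)$ and $\operatorname{perm}_{\rm scS}\le\operatorname{perm}_{\rm B}$. Therefore
$$\begin{aligned}\log(1/u_I)&=\log Y(I)+\log(1/p_I)\\&\le2\log\operatorname{perm}_{\rm B}(A_I)+O\big(\mathbb E[\Lambda_I\mid I\text{ is a piece}]+\log(1/p_I)\big).\end{aligned}\tag{18}$$

We sum the three terms of (18) over the heavy pieces and take expectations.

For every $K$, the first terms sum to at most $2\log\operatorname{perm}_{\rm B}(A)$. To see this, take $Q$ in the definition of $\operatorname{perm}_{\rm B}(A)$ to be block diagonal, optimal on each heavy piece and equal to the identity elsewhere. The second terms contribute $O(\mathbb E\Lambda)$.

For the third terms, use
$$p_I\log(1/p_I)\le3p_I\log|I|+|I|^{-3}.$$
If $I=(s,t]$ is heavy, then, given $F_s=0$, a piece with at least two points begins in $I$ with probability greater than $1/2$. Hence $\nu_2(F_s=0)\le2\sum_{x=s}^{t-1}b_x$. Each $x$ occurs in this sum for at most $k$ intervals of length $k$. It follows that
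$$\sum_{I=(s,t]\text{ heavy}}\nu_2(F_s=0)\,p_I\log\frac1{p_I}\le3\,\mathbb E\sum_{\text{pieces }I}\log|I|+2\sum_xb_x\sum_{k\ge2}k^{-2}.$$
By (17), the right-hand side is $O(\mathbb E\Lambda)$. Substituting these bounds into (16) gives
$$\log Z_2\le2\log\operatorname{perm}_{\rm B}(A)+O(\mathbb E\Lambda).\qquad∎$$
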